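# The Exact Additive Cost of Model Selection under Local Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regret a learner must add to that of an oracle which knows the smallest of $M$ nested classes containing the true model. We work with multi-armed bandits (MABs) and Markov decision processes (MDPs), under the local separability condition of Ghosh and Ray Chowdhury. The oracle may run any algorithm, and we compare with its actual expected regret, with leading constant one. For separation $\Delta$, horizon $T$ and $\sigma$-sub-Gaussian rewards, the optimal cost is of order $(\sigma^2/\Delta^2)\log\min\{T\Delta^2/\sigma^2,\log\mathcal N\}$, where $\mathcal N$ is the covering number of the biggest class. The cost is thus doubly logarithmic in $\mathcal N$. For standard Gaussian noise it is bounded over all horizons and all classes, and its worst-case value is $\Theta(\Delta^{-3}\log(1/\Delta))$. We also give matching bounds for episodic MDPs.

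## 1 INTRODUCTION

In model selection, a learner receives nested classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ of reward functions. It tries to do as well as an oracle that knows the first index $m^*$ whose class contains the true function $f^*$. In general it cannot, even up to a constant factor [10].

Ghosh and Ray Chowdhury [1] study this problem for general classes under *local separability*, which keeps $f^*$ at distance $\Delta$ from the smaller classes. They bound the regret, with probability $1-O(M\delta)$, by an eluder-dimension bound for $\mathcal F_{m^*}$ plus a cost of model selection. In the most favourable regime this cost is of order

$$\sigma^4\log T\cdot\max\big\{\Delta^{-4}\log(1/\delta),\ \log(\mathcal N(\mathcal F_M)/\delta)\big\}.\tag{1}$$

They express the belief that the dependence on the biggest class cannot be removed. They also point out that their selection rule does not depend on the base algorithm.

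The term (1) is added to an upper bound on the oracle's regret, so it does not measure what the learner actually loses. We therefore ask the following question.

> *If the oracle runs an arbitrary algorithm, what is the least amount that must be added to its actual regret?*

Separability gives a simple first answer. Pulling any one arm $O((\sigma/\Delta)^2\log(1/\delta))$ times reveals $m^*$ with probability $1-\delta$, and taking $\delta=1/T$ controls the expected regret. This is often wasteful, because a wrong decision is paid for only until ordinary play exposes it. The initial pulls need to cover only that period. We show that the optimal cost is governed by the logarithm of its length.

### 1.1 Our Contributions

Write $\kappa=\max\{1,\sigma^2/\Delta^2\}$ and let $L$ be the metric entropy of the biggest class. We allow the oracle's regret to be multiplied by $1+\alpha$, the main case being $\alpha=0$. We obtain the following worst-case costs, up to universal constants, in the parameter ranges stated in the theorems.

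| Setting | Optimal additive cost |
|---|---|
| MAB, sub-Gaussian noise | $\kappa\log\min\{T/\kappa,\ L,\ 1/\alpha\}$ |
| MAB, standard Gaussian noise | $\Delta^{-2}\log\min\{T\Delta^2,\ L,\ 1/\alpha,\ (e/\Delta)^{1/\Delta}\}$ |
| MDP, $K$ episodes of length $H$ | $H\Delta^{-2}\log\min\{K\Delta^2,\ L,\ 1/\alpha\}$ |

One algorithm, *Probe Then Watch* (`PTW`), attains all three, with no dependence on $M$. Compared with (1), the entropy enters through its logarithm, and it competes with the horizon in a minimum instead of multiplying $\log T$.

Under Gaussian noise the cost never exceeds $O(\Delta^{-3}\log(e/\Delta))$, even if the classes are not totally bounded. Our main technical result is that this order is attained. The lower bounds hold for every algorithm, including those that know the classes and base algorithms completely.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $1/0=\infty$. Logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences. The least number of sup-norm balls of radius $\varepsilon$ covering $\mathcal F$ is $\mathcal N(\mathcal F,\varepsilon)$. We take measurability for granted.

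### 1.2 Related Work

**Model Selection with Separability:** Besides [1], additive costs under separability appear in [2] for MDPs and in [3,4] for contextual bandits. The explore-then-commit method of [3] has leading constant one and cost $O(\sqrt T)$. The epoch-based methods of [2,3] pay at least the entropy of the biggest class. The first version of [4] pays a polynomial in the complexity of the true class. These are high-probability upper bounds. We know of no published lower bound for the cost studied here.

**Combining Bandit Algorithms:** Corralling [5,6] and regret balancing [7,8] need no separability, but lose multiplicative factors. In particular, [8] competes with the realized regret of a base algorithm and squares its regret coefficient. Gap-dependent refinements appear in [7,9]. Replaying past actions, which we use when $\alpha>0$, also appears in [6].

**Tools from Statistics and Coding:** Our sign test is of Scheffé type [11]. Unbiased estimation of polynomial approximations, and the dual method of moment matching, come from [12,13]. See [14] for a recent use in testing. The Gaussian lower bound combines these with variable-length feedback codes [15] and capacity per unit cost [16].

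## 2 Cost of Model Selection in Functional Multi-armed Bandits

The learner repeatedly pulls an arm $x$ from a set $\mathcal X$ and observes $y=f^*(x)+\epsilon$.

**Assumption 1 (Noise).** Each arm has a fixed reward distribution, and each pull draws a fresh sample from it. The noise $\epsilon$ is centred and $\sigma$-sub-Gaussian, with $\sigma$ known.

The noise law may depend on the arm and on the instance. We speak of *known noise* when $\sigma=1$ and there is a single noise law, given to the learner.

**Regret:** The expected regret of an algorithm $\mathcal A$ after $t$ pulls $x_1,\dots,x_t$ is $\mathcal R_t(\mathcal A)=\mathbb E\sum_{s\le t}(\sup f^*-f^*(x_s))$.

### 2.1 Model Selection Objective

The nonempty classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ consist of functions $\mathcal X\to[0,1]$, and $m^*$ is the least index with $f^*\in\mathcal F_{m^*}$. Put $\mathcal F_0=\emptyset$.

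**Assumption 2 (Separability).** For some $\Delta\in(0,1]$, we have $|f(x)-f^*(x)|\ge\Delta$ for all $f\in\mathcal F_{m^*-1}$ and $x\in\mathcal X$.

*Relation to local separability:* The condition of [1] is that $|f(x_1)-f^*(x_2)|\ge\Delta$ whenever $f\in\mathcal F_{m^*-1}$, $x_1\ne x_2$ and $|f^*(x_1)-f^*(x_2)|\le\eta$. Every $x_1$ is assumed to have such a partner $x_2$, and $\eta\le\Delta^2/8$. The triangle inequality then gives Assumption 2 with separation $\Delta-\eta\ge7\Delta/8$.

Conversely, Assumption 2 gives their condition with parameters $(\Delta-\eta,\eta)$. Partners can be supplied by replacing each arm with an interval of identical copies. So our upper and lower bounds both hold under their condition.

Each class comes with an arbitrary base algorithm $\mathcal A_m$, and the oracle runs $\mathcal A_{m^*}$.

**Definition 1 (Cost).** For $T\le\infty$ and $\alpha\in[0,1]$, the cost of $\mathcal A$ on an instance is

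$$\mathrm{Cost}_{T,\alpha}(\mathcal A)=\sup_{0\le t\le T}\big[\mathcal R_t(\mathcal A)-(1+\alpha)\,\mathcal R_t(\mathcal A_{m^*})\big].$$

We use the abbreviations

$$L_m=\log\big(4\,\mathcal N(\mathcal F_m,\Delta/4)/\Delta\big)\in(1,\infty],\qquad \Lambda=\Delta^{-1}\log(e/\Delta).$$

### 2.2 Algorithm: Probe Then Watch (`PTW`)

*The Base Algorithms:* In a *learning round*, one base algorithm chooses the arm and sees the reward, while the others are paused. From now on $(x_s,y_s)$ denotes the $s$-th learning round. All other pulls come in *batches*, each on a single arm.

*Our Approach:* The algorithm has an integer parameter $B\ge1$. After $t$ learning rounds it sets $\ell_t=2\log(e+t/B)$ and runs three tests afresh.

**Batch test.** Take a largest batch so far. Let it consist of $b_t$ pulls of $\bar x$, with average reward $\bar y$. Reject $f$ if $|\bar y-f(\bar x)|>\sigma\sqrt{2\ell_t/b_t}$.

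**Sign test.** For integers $i,j\ge1$, let $\mathcal G_{ij}$ be a smallest $2^{-j}$-cover of the largest class with $\mathcal N(\mathcal F_m,2^{-j})\le e^i$. It is empty if there is no such class. Reject $f$ if, for some $i,j$ and $g\in\mathcal G_{ij}$,

$$\sum_{s\le t}\operatorname{sgn}\big(g(x_s)-f(x_s)\big)\big(y_s-f(x_s)\big)>\sigma\sqrt{2t(\ell_t+2i+j)}.\tag{2}$$

**Deconvolution test** (known noise only). Put $\omega_k=k(112k)^{2k}$, and let $k\ge1$ be the largest integer with $(k\omega_k)^4\le t$. Skip the test if there is none. Define

$$d_{m,x}(v)=\inf_{f\in\mathcal F_m}|v-f(x)|,\qquad \mathcal I_k=\{m<M:\ d_{m,x_0}(f(x_0))>1/k\ \text{ for some }f\in\mathcal F_{m+1}\},$$

where $x_0$ is a fixed arm. Lemma 2 in the supplement gives a bounded, nearly unbiased estimator $\hat d_{m,x}(y)$ of $d_{m,x}(f^*(x))$. For each $m\in\mathcal I_k$, reject all of $\mathcal F_m$ if $\frac1t\sum_{s\le t}\hat d_{m,x_s}(y_s)>3/k$.

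> **Algorithm 1: Probe Then Watch (`PTW`)**
>
> **Input:** classes $\mathcal F_m$, base algorithms $\mathcal A_m$, batch size $B$, slack $\alpha$.
>
> Pull $x_0$ in a batch of size $B$. Then, for $t=0,1,2,\dots$:
>
> 1. **Model Selection:** Let $\hat m_t$ be the least $m$ such that $\mathcal F_m$ contains an unrejected function, or $M$ if there is none.
> 2. **Model Learning:** Give learning round $t+1$ to $\mathcal A_{\hat m_t}$.
> 3. **Replay:** If $t+1=2^j$ with $j\ge1$, draw $s$ uniformly from $\{2^{j-1}+1,\dots,2^j\}$. Pull $x_s$ in a batch of size $\lfloor\alpha2^{j-1}\rfloor$.

### 2.3 Performance Guarantee of `PTW`

**Lemma 1 (Model selection of `PTW`).** *Under Assumptions 1 and 2, $\mathbb P(\hat m_t\ne m^*)\le Ce^{-\ell_t}$ whenever one of the following holds:*

- *(a) $b_t>8\kappa\ell_t$;*
- *(b) $t>8\kappa(\ell_t+3L_{m^*})$;*
- *(c) the noise is known and $t\ge e^{C_0\Lambda}$, for a universal constant $C_0$.*

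**Theorem 1 (Cost of `PTW`).** *Suppose Assumptions 1 and 2 hold. Let $\lambda=\min\{T/\kappa,L_{m^*},1/\alpha\}$, and include $e^{\Lambda}$ in this minimum if the noise is known.*

*(i) If $B\ge C\kappa\log(e+\lambda)$, then $\mathrm{Cost}_{T,\alpha}(\mathtt{PTW})=O(B)$.*

*(ii) If $B=1$ and $\alpha=0$, then $\mathrm{Cost}_{\infty,0}(\mathtt{PTW})=O(\kappa(L_{m^*}+\log\kappa))$.*

Choosing $B$ with $L_M$ in place of $L_{m^*}$ gives the first two rows of the table. This choice uses $\Delta$, whereas part (ii) does not. The next two theorems show that part (i) is optimal.

**Theorem 2 (Lower bound for sub-Gaussian noise).** *Let $\Delta\le\min\{1/4,\sigma/2\}$, let $C\log(\kappa/\Delta)\le L<\infty$, and suppose $\lambda=\min\{T/\kappa,L,1/\alpha\}\ge C$. There are finite classes $\mathcal F_1\subset\mathcal F_2$ with $L_2\le L$, and base algorithms, with the following property. For any algorithm, let $\Gamma_i$ be the supremum of its $\mathrm{Cost}_{T,\alpha}$ over instances with $m^*=i$ that satisfy Assumptions 1 and 2. Then*

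$$\Gamma_1+\Gamma_2+\kappa\ \ge\ c\,\kappa\sqrt\lambda\;e^{-C\Gamma_1/\kappa}.\tag{3}$$

*In particular, $\max\{\Gamma_1,\Gamma_2\}\ge c\,\kappa\log\lambda$.*

**Theorem 3 (Lower bound for Gaussian noise).** *Let $\Delta\le c$, let $\Delta^{-8}\le L\le\infty$, and suppose $\lambda=\min\{T\Delta^2,L,1/\alpha,e^\Lambda\}\ge C$. There are finite classes $\mathcal F_1\subset\mathcal F_2$ with $L_2\le L$, and base algorithms, such that every algorithm has*

$$\mathrm{Cost}_{T,\alpha}\ \ge\ c\,\Delta^{-2}\log\lambda$$

*on some instance that satisfies Assumption 2 and has standard Gaussian noise.*

**Remark 1 (The biggest class).** The belief of [1] is correct in the following sense. Fix $\sigma$ and $\Delta$, take $T=\infty$ and $\alpha=0$, and let $L$ grow. In the construction for Theorem 2 we have $L_1=O(\log L)$. By (3), either $\Gamma_1\ge c\kappa\log L$ or $\Gamma_2\ge\kappa L^{1/4}$. A learner therefore pays either the logarithm of the biggest entropy on the small class, or a power of that entropy on the big class. The two parts of Theorem 1 correspond to these alternatives.

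**Remark 2 (The noise law).** Take $T=L=\infty$ and $\alpha=0$. By Theorems 1 and 3, the worst cost under standard Gaussian noise is $\Theta(\Delta^{-3}\log(1/\Delta))$, and no known noise is worse by more than a constant factor. For two-valued rewards the cost is unbounded, by Theorem 2. The difference is that one reward from each of many arms determines the distribution of their means under known additive noise. Two-valued rewards reveal only the average of the means.

**Remark 3 (The leading constant).** The logarithmic factors are the price of a leading constant close to one. For fixed $\alpha>0$, Theorem 1 gives cost $O(\kappa)$ for all classes and horizons.

## 3 Cost of Model Selection in Markov Decision Processes

As in [1], an episodic MDP has states $\mathcal S$, episode length $H\ge2$, a fixed initial state $s_1$, a known reward function $r$ with values in $[0,1]$, and an unknown kernel $P^*$. The learner receives families $\mathcal P_1\subset\dots\subset\mathcal P_M$, and $m^*$ is the least index with $P^*\in\mathcal P_{m^*}$. Regret is the expected total suboptimality of the deterministic policies played. The cost is as in Definition 1, with time counted in episodes.

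Write $(PV)(s,a)$ for the expectation of $V$ under $P(\cdot\mid s,a)$. Define $L_m$ as before, using covers of $\mathcal P_m$ in the distance $\sup_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1$.

**Assumption 3 (Separability).** There is a known $V:\mathcal S\to[0,1]$ such that $|(PV)(s_1,a)-(P^*V)(s_1,a)|\ge\Delta$ for all actions $a$ and all $P\in\mathcal P_{m^*-1}$.

The condition in [1] ranges over all functions $V$. As its authors observe, it is meant for the value functions computed by the algorithm, since constant functions violate it. One of those value functions is $\max_a r(\cdot,a)$, the optimal value at step $H$ under every kernel. Their condition thus implies Assumption 3 with separation $\Delta-\eta$.

### 3.1 Algorithm: `PTW` for MDPs

We run Algorithm 1 with an episode in place of a pull. A batch repeats one policy, and the selected base algorithm sees its whole trajectory. The tests see only $x=a_1$ and $y=V(s_2)$. They use $\sigma=1/2$ and the classes $\mathcal F_m=\{(PV)(s_1,\cdot):P\in\mathcal P_m\}$.

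### 3.2 Performance Guarantee for MDPs

**Theorem 4 (Cost in MDPs).**

*(i) Under Assumption 3, if $B\ge C\Delta^{-2}\log(e+\min\{K\Delta^2,L_{m^*},1/\alpha\})$, then $\mathrm{Cost}_{K,\alpha}(\mathtt{PTW})=O(HB)$.*

*(ii) Let $\Delta\le1/16$, let $\max\{H^3,C\log(1/\Delta)\}\le L<\infty$, and suppose $\lambda=\min\{K\Delta^2,L,1/\alpha\}\ge C$. There are finite families $\mathcal P_1\subset\mathcal P_2$ with $L_2\le L$, and base algorithms, such that every algorithm has $\mathrm{Cost}_{K,\alpha}\ge cH\Delta^{-2}\log\lambda$ for some $P^*\in\mathcal P_2$. In these families the separation holds at every state-action pair, and for every optimal value function of steps $2,\dots,H$.*

The corresponding additive term in [1] is at least of order $\log K\cdot\max\{H^4\Delta^{-4},H^2\log\mathcal N(\mathcal P_M)\}$.

## 4 Conclusion

We determined the order of the additive cost of model selection under local separability, for arbitrary base algorithms. The results are statistical, and we do not address efficient implementation of the tests. The sharp constants remain open, as does the cost for specific known noise laws other than the Gaussian.

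# Supplementary Material

## A Proofs for Bandits

### A.1 Realizable model classes

We first construct the estimator used by the deconvolution test.

**Lemma 2.** *Suppose the noise is known. For every $k\ge1$ and every 1-Lipschitz $d:[0,1]\to[0,1]$, there is $\hat d:\mathbb R\to[-\omega_k,\omega_k]$ with $|\mathbb E\hat d(v+\epsilon)-d(v)|\le2/k$ for all $v\in[0,1]$.*

*Proof.* Jackson's theorem [17, Ch. 4] gives a polynomial $p(v)=\sum_{j\le k}p_jv^j$ with $|p-d|\le\pi/(4k+4)\le1/k$ on $[0,1]$. Since $|p|\le2$ there, Lagrange interpolation at the points $i/k$ gives

$$\sum_j|p_j|\le2\sum_{i=0}^k\frac{2^kk^k}{i!\,(k-i)!}=\frac{2(4k)^k}{k!}.$$

Define $a_0=1$ and $a_j(y)=y^j-\sum_{i<j}\binom ji\mathbb E[\epsilon^{j-i}]\,a_i(y)$. By induction, $\mathbb Ea_j(v+\epsilon)=v^j$.

Let $h_j=\sup_{v\in[0,1]}\|a_j(v+\epsilon)\|_2/j!$. We have $|y|^j/j!\le e^{|y|}$, $\mathbb Ee^{2|\epsilon|}\le2e^2$ and $\mathbb Ee^{|\epsilon|}\le2\sqrt e$. Hence $h_j\le11+3\max_{i<j}h_i$, and so $h_j\le14^j$.

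It follows that $\hat p=\sum_jp_ja_j$ is unbiased for $p$ and has $L^2$ norm at most $2(56k)^k\le(112k)^k$. Let $\hat d$ be $\hat p$ clipped at $\pm\omega_k$. Clipping changes the mean by at most $\mathbb E\hat p^2/\omega_k\le1/k$. ∎

Fix $t$. We show that $f^*$ is rejected with probability at most $Ce^{-\ell_t}$.

*1. Batch test.* Batch sizes are deterministic, and each arm is chosen before its batch starts. So, except with probability $2e^{-\ell_t}$,

$$|\bar y-f^*(\bar x)|\le\sigma\sqrt{2\ell_t/b_t}.\tag{4}$$

*2. Sign test.* For $f=f^*$, the left side of (2) is a martingale with $\sigma$-sub-Gaussian increments. The rejection probability is at most $\sum_{i,j}e^ie^{-\ell_t-2i-j}\le e^{-\ell_t}$.

*3. Deconvolution test.* For each $m\in\mathcal I_k$, choose a value $f(x_0)$ witnessing its membership. By nestedness these values are pairwise more than $1/k$ apart, so $|\mathcal I_k|\le k$. Lemma 2 and the Azuma–Hoeffding inequality give

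$$\Big|\frac1t\sum_{s\le t}\big[\hat d_{m,x_s}(y_s)-d_{m,x_s}(f^*(x_s))\big]\Big|\le\frac3k\qquad\text{for all }m\in\mathcal I_k,\tag{5}$$

except with probability $2k\exp(-t/(2k^2\omega_k^2))\le2te^{-\sqrt t/2}\le Ce^{-\ell_t}$. For $m\ge m^*$ we have $d_{m,x}(f^*(x))=0$, so under (5) this test rejects no realizable class.

### A.2 Non-realizable model classes (Proof of Lemma 1)

It remains to show, for $m^*>1$, that all of $\mathcal F_{m^*-1}$ is rejected except with probability $Ce^{-\ell_t}$.

*Case (a).* The radius in (4) is less than $\Delta/2$. Under (4), the batch test rejects every $f\in\mathcal F_{m^*-1}$.

*Case (b).* Take $j$ with $\Delta/4<2^{-j}\le\Delta/2$, and $i=1+\lfloor\log\mathcal N(\mathcal F_{m^*},\Delta/4)\rfloor$. Then $2i+j\le3L_{m^*}$, and some $g\in\mathcal G_{ij}$ is within $\Delta/2$ of $f^*$. For $f\in\mathcal F_{m^*-1}$ we have $\operatorname{sgn}(g-f)=\operatorname{sgn}(f^*-f)$.

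Two members of $\mathcal F_{m^*-1}$ in the same ball of radius $\Delta/4$ lie on the same side of $f^*$ at every arm. So at most $e^{L_{m^*}}$ sign functions occur. By a union bound, except with probability $e^{-\ell_t}$, the left side of (2) is at least $t\Delta-\sigma\sqrt{2t(\ell_t+L_{m^*})}$ for all these $f$. Condition (b) makes this exceed the threshold.

*Case (c).* For large $C_0$, the condition $t\ge e^{C_0\Lambda}$ gives $k>6/\Delta$. Then $m^*-1\in\mathcal I_k$, with $f^*$ as witness. Under (5), the statistic of this class is at least $\Delta-3/k>3/k$. ∎

### A.3 Regret Bound of `PTW` (Proof of Theorem 1)

Give each base algorithm its own independent stream of rewards, which does not change the law of the process. Among the first $t$ learning rounds, those given to $\mathcal A_{m^*}$ form a prefix of a run of $\mathcal A_{m^*}$. Their expected regret is therefore at most $\mathcal R_t(\mathcal A_{m^*})$.

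Each replay has expected regret at most $\alpha$ times that of the block it samples from, and the blocks are disjoint. Hence

$$\mathrm{Cost}_{T,\alpha}(\mathtt{PTW})\le B+2\sum_{t<T}\mathbb P(\hat m_t\ne m^*).$$

Since $\sum_{t\ge0}e^{-\ell_t}\le B$, Lemma 1 bounds this by $CB$ plus twice the number of $t<T$ at which (a), (b) and (c) all fail.

For (ii), condition (b) fails only when $t=O(\kappa(L_{m^*}+\log\kappa))$.

For (i), suppose (a) fails at $t$, and put $u=t/B$. Then $B\le b_t\le16\kappa\log(e+u)$, so $e+u\ge(e+\lambda)^{C/16}$. For large $C$ this gives

$$t\ge\kappa u>200\,\kappa(1+\lambda)\log(e+u)\qquad\text{and}\qquad t\ge\lambda^{C_0}.$$

We go through the possible values of $\lambda$.

- If $\lambda=T/\kappa$, then $t>T$.
- If $\lambda=L_{m^*}$, then (b) holds.
- If $\lambda=e^\Lambda$ and the noise is known, then (c) holds.
- If $\lambda=1/\alpha$, take $j$ with $2^j\le t<2^{j+1}$. Then $b_t\ge\max\{1,\lfloor\alpha2^{j-1}\rfloor\}\ge\alpha t/8>16\kappa\log(e+u)$, a contradiction.

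So there is no $t<T$ at which all three conditions fail. ∎

### A.4 A template for the lower bounds

Let $\lambda_0$ satisfy $C\le\lambda_0\le\min\{T/\kappa,1/\alpha\}$. Put $n=\lfloor\kappa\sqrt{\lambda_0}\rfloor$ and $T_0=\lfloor\kappa\lambda_0\rfloor$. Then

$$\kappa\le n\le T_0\le T,\qquad\alpha n\le\kappa,\qquad n^2\le2\kappa T_0.\tag{6}$$

In each construction the arms form two *sides*, and there are two priors $\mathbb P_1,\mathbb P_2$ on instances. Under $\mathbb P_i$ we have $m^*=i$. One arm on side $i$, the *prize*, has its ordinary reward replaced by a much better one.

Fix an algorithm $\mathcal A$. Let $\bar{\mathcal R}_i$ and $\rho_i$ be the regrets of $\mathcal A$ and $\mathcal A_i$ at horizon $T_0$, averaged over $\mathbb P_i$. The worst costs $\Gamma_i$ enter the proofs only through

$$\bar{\mathcal R}_i\le(1+\alpha)\rho_i+\Gamma_i.\tag{7}$$

Each construction specifies an integer $R$. A pull is *late* if its arm has already been pulled at least $R$ times. It is *1-wasted* if it is late or on side 2, and *2-wasted* if it is on side 1. We use the following notation.

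- $W_i$ counts the $i$-wasted pulls in the first $T_0$ rounds that precede the first pull of the prize.
- $U_i$ counts all $i$-wasted pulls in the first $n$ rounds.
- $\mathbb Q_i$ is the law of the first $n$ rounds under prior $i$ when the prize keeps its ordinary reward.

Runs under $\mathbb P_i$ and $\mathbb Q_i$ can be coupled to agree until the prize is pulled.

**Lemma 3.** *Suppose that, for $i=1,2$,*

- *(W1) $\mathbb E_{\mathbb P_i}W_i\le C(\Gamma_i+\kappa)$;*
- *(W2) $\mathbb E_{\mathbb Q_i}U_i\le2\,\mathbb E_{\mathbb P_i}W_i+1$;*
- *(W3) $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_2)\le C+\mathbb E_{\mathbb Q_1}U_1/\kappa$.*

*Then (3) holds with $\lambda_0$ in place of $\lambda$, and $\max_i\Gamma_i\ge c\kappa\log\lambda_0$.*

*Proof.* The Bretagnolle–Huber inequality [18, Thm. 14.2] states that $\mathbb Q_1(E)+\mathbb Q_2(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb Q_1\|\mathbb Q_2)}$ for every event $E$. Take $E=\{U_1\ge n/2\}$. Since $U_1+U_2\ge n$, Markov's inequality gives

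$$\mathbb E_{\mathbb Q_1}U_1+\mathbb E_{\mathbb Q_2}U_2\ge\tfrac n4\,e^{-\mathrm{KL}(\mathbb Q_1\|\mathbb Q_2)}.$$

Substituting (W1)–(W3) yields (3). With $z=\max_i\Gamma_i/\kappa$ we get $(2z+1)e^{Cz}\ge c\sqrt{\lambda_0}$, which gives the second claim. ∎

### A.5 Two-valued rewards (Proof of Theorem 2)

**Lemma 4.** *Let $0<\beta\le1/2$. Draw a fair sign $\xi$, and then $s$ independent signs of mean $\beta\xi$. If $\pi$ is the law of these $s$ signs and $\pi_0$ is uniform, then $\mathrm{KL}(\pi_0\|\pi)\le4s(s-1)\beta^4$.*

*Proof.* For $s\le1$ the laws agree. If $s\beta^2>1$, convexity gives the bound $-\frac s2\log(1-\beta^2)\le s\beta^2\le s^2\beta^4$.

Otherwise let $\phi=d\pi/d\pi_0$. The AM–GM inequality gives $\phi\ge(1-\beta^2)^{s/2}\ge1/2$. Also,

$$\mathbb E_{\pi_0}(\phi-1)^2=\tfrac12\big[(1+\beta^2)^s+(1-\beta^2)^s\big]-1\le\cosh(s\beta^2)-1\le s^2\beta^4.$$

Thus $\mathrm{KL}(\pi_0\|\pi)\le\mathbb E_{\pi_0}[(\phi-1)^2/\phi]\le2s^2\beta^4$. ∎

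*The instances.* Take $\lambda_0=\lambda$, $R=1$, $\beta=\Delta/\sigma=\kappa^{-1/2}$ and $J=\lfloor L/8\rfloor$. Each side has $2n$ arms, divided into at most $J$ groups of size at most $\lceil2n/J\rceil$. An ordinary reward is $1/4+\sigma u$, where $u$ is a random sign.

- Under $\mathbb P_1$, the sign $u$ is fair.
- Under $\mathbb P_2$, each group has an independent fair sign $\xi$, and $u$ has mean $\beta\xi$ on that group.

Under $\mathbb P_i$ the prize is uniform on side $i$. It pays a fixed amount $v\in[3/4,1]\setminus\{1/4+\sigma\}$, so one pull identifies it. Every other pull has regret in $[1/4,1]$.

Let $\mathcal F_1$ be the set of mean functions under $\mathbb P_1$, and let $\mathcal F_2$ add those under $\mathbb P_2$. Assumption 1 follows from Hoeffding's lemma. Assumption 2 holds because the ordinary means are $1/4$ and $1/4\pm\Delta$, and the two priors put the prize on different sides. Since $|\mathcal F_1|=2n$ and $|\mathcal F_2|\le4n\,4^J$, we have $L_2\le L$.

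Let $\mathcal A_i$ minimize the average regret under $\mathbb P_i$ at horizon $T_0$. Scanning side $i$ shows that $\rho_i\le2n$.

*Proof of (W1).* We build an algorithm $\mathcal A'$ that runs $\mathcal A$ but answers its $i$-wasted pulls by simulation. Under $\mathbb P_1$, such pulls return fair signs as long as the prize is unfound. Under $\mathbb P_2$, side 1 is independent of side 2, so $\mathcal A'$ can draw its own signs for side 1. The simulation is exact in both cases.

Once it finds the prize, $\mathcal A'$ stays there. If $\mathcal A$ uses up its $T_0$ rounds first, $\mathcal A'$ scans side $i$. This happens with probability at most $4\bar{\mathcal R}_i/T_0$. Optimality of $\mathcal A_i$ now gives

$$\rho_i\le\bar{\mathcal R}_i-\tfrac14\mathbb E_{\mathbb P_i}W_i+8n\bar{\mathcal R}_i/T_0.$$

By (7), $\frac14\mathbb E_{\mathbb P_i}W_i\le\Gamma_i+2\alpha n+8n(4n+\Gamma_i)/T_0$. Now (6) gives (W1).

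*Proof of (W2).* The position of the prize is independent of the $\mathbb Q_i$-run, which visits at most $n$ of the $2n$ possible positions. Given that run, the coupled runs agree for $n$ rounds with probability at least $1/2$.

*Proof of (W3).* Reveal the first reward of every arm in advance, which can only increase the divergence. By Lemma 4, these rewards contribute at most $4\cdot4n\cdot(2n/J)\beta^4\le32\lambda_0/J\le C$.

A late pull gives a fair sign under $\mathbb Q_1$, and a sign of conditional mean in $[-\beta,\beta]$ under $\mathbb Q_2$. It contributes at most $\beta^2=1/\kappa$. The chain rule gives (W3), and Lemma 3 finishes the proof. ∎

### A.6 Gaussian rewards (Proof of Theorem 3)

Under Gaussian noise one pull no longer identifies the prize, so repeating an arm may be useful. We build a search problem in which fresh arms are exactly as efficient as possible and late pulls are strictly worse.

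Take $\kappa=\Delta^{-2}$, $\lambda_0=\lambda^{1/40}$ and $k=\lfloor1/(4\Delta)\rfloor$. Since $\lambda\le e^\Lambda$ and $\Delta$ is small,

$$n\le k^{k/5},\qquad\log T_0\le\kappa.\tag{8}$$

**1. Two interlaced laws.** Let $X=X'+X''$, where $X'$ is uniform on $\{0,\dots,k\}$ and $X''\sim\mathrm{Bin}(k,1/2)$ is independent of it. The mass function of $X$ is log-concave, being a convolution of log-concave sequences. Also $\Delta X\in[0,1/2]$.

For $i\in\{1,2\}$, an integer $r\ge0$ and $s\in\mathbb R$, put $F(\mu)=e^{s\mu-r\mu^2/2}$ and

$$Z_i(r,s)=\mathbb E\big[F(\Delta X)\,\mathbf 1\{X\equiv i\bmod2\}\big].$$

Let $\nu^i_{r,s}$ give mass $\mathbb P(X=j)F(j\Delta)/Z_i(r,s)$ to $j\Delta$, for each $j\equiv i\bmod2$. If $\mu\sim\nu^i_{r,s}$ and we observe $y\sim N(\mu,1)$, the posterior of $\mu$ is $\nu^i_{r+1,s+y}$.

**Lemma 5.**

- *(a) The laws $\nu^1_{r,s}$ and $\nu^2_{r,s}$ can be coupled within distance $\Delta$.*
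- *(b) For small $\Delta$ and $|s|\le1$, we have $\operatorname{Var}\nu^i_{0,s}\ge c$.*
- *(c) For each $\varepsilon>0$ there is $R'$ such that, for small $\Delta$, $\operatorname{Var}\nu^i_{r,s}\le\varepsilon$ whenever $\max\{r,|s|\}\ge R'$.*
- *(d) Fix $R$, and let $r,|s|\le R+1$. Let $\pi_i$ be the joint law of $R$ observations of one arm whose mean is drawn from $\nu^i_{r,s}$. For small $\Delta$, $\mathrm{KL}(\pi_1\|\pi_2)\le k^{-k/5}$.*

*Proof.* (a) The sequence $w_j=\mathbb P(X=j)F(j\Delta)$ is log-concave. Let $X_1$ and $X_2$ follow its normalized restrictions to odd and even $j$. The ratio $w_{j+1}/w_j$ is nonincreasing and $w_{j-1}/w_j$ is nondecreasing. Hence $X_1-1\le X_2\le X_1+1$ in likelihood-ratio order, and so in stochastic order. The quantile coupling satisfies both inequalities at once.

(b) The law of $\Delta X$ is a mixture of $\nu^1_{0,0}$ and $\nu^2_{0,0}$. By (a), each of them has standard deviation at least $k\Delta/\sqrt{12}-\Delta\ge c$. For $|s|\le1$, the density of $\nu^i_{0,s}$ with respect to $\nu^i_{0,0}$ is at least $e^{-1/2}$, so the variance shrinks by at most this factor.

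(c) Suppose $r\ge1$. Along a parity class, $\log w_j$ has second differences at most $-4r\Delta^2$. On either side of a mode, the number $l\ge0$ of steps from the mode is therefore dominated, in likelihood-ratio order, by the law with weights $e^{-2r\Delta^2l(l-1)}$. That law has second moment at most $C(1+1/(r\Delta^2))$. Hence $\operatorname{Var}\nu^i_{r,s}\le C(\Delta^2+1/r)$, which settles large $r$.

For the remaining bounded values of $r$, tilt the law of $\Delta X$ by $e^{s\mu}$. The two summands stay independent. The binomial summand has variance at most $k\Delta^2/4\le\Delta$. The distance of the other summand from its favoured endpoint is dominated by an exponential variable of rate $|s|$, so its variance is at most $2/s^2$. By (a), $\operatorname{Var}\nu^i_{0,s}\le C(\Delta+s^{-2})$. Finally, $d\nu^i_{r,s}/d\nu^i_{0,s}\le e^{r/8}$, so $\operatorname{Var}\nu^i_{r,s}\le Ce^{r/8}(\Delta+s^{-2})$. This settles large $|s|$.

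(d) Given $X'$, the expectation of $(-1)^XF(\Delta X)$ is $\pm2^{-k}$ times a $k$-th finite difference of $F$. Therefore

$$|Z_1(r,s)-Z_2(r,s)|\le(\Delta/2)^k\max_{[0,1/2]}|F^{(k)}|.$$

In particular $Z_i(0,0)=1/2$, and so $Z_i(r,s)\ge\frac12e^{-|s|/2-r/8}$. Cauchy's estimate on circles of radius $\varrho=k^{1/4}$ gives $|F^{(k)}|\le k!\,\varrho^{-k}e^{2|s|\varrho+2r\varrho^2}$ on $[0,1/2]$. As $k!\,\Delta^k\le1$, we obtain, for all $r$ and $s$,

$$\Big|\log\frac{Z_1(r,s)}{Z_2(r,s)}\Big|\le k^{-k/4}e^{3|s|\varrho+3r\varrho^2}.\tag{9}$$

Let $Y$ be the sum of the $R$ observations. The density of $\pi_i$ with respect to the standard Gaussian law is $Z_i(r+R,s+Y)/Z_i(r,s)$. Apply (9) to numerator and denominator, and use $\mathbb Ee^{3\varrho|Y|}\le2e^{3\varrho R/2+9\varrho^2R/2}$. This gives $\mathrm{KL}(\pi_1\|\pi_2)\le k^{-k/4}e^{CR\sqrt k}\le k^{-k/5}$. ∎

**2. The most efficient question.** Let $\xi=1$ with probability $p$ and $\xi=-1$ otherwise. Draw $\mu\sim\nu^i_{r,s+\xi}$ and $y\sim N(\mu,1)$. Define the information, the regret and their best ratio by

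$$I_i(r,s,p)=I(\xi;y),\qquad G_i(r,s,p)=1-\mathbb E\mu\in[1/2,1],\qquad\gamma_i=\sup_{r,s,p}\frac{I_i(r,s,p)}{G_i(r,s,p)}.$$

At $(r,s,p)=(0,0,1/2)$, the two conditional means of $y$ differ by $\int_{-1}^1\operatorname{Var}\nu^i_{0,s}\,ds\ge c$. The conditional second moments are bounded, so by Cauchy–Schwarz the two conditional laws are at total variation distance at least $c$. Pinsker's inequality gives $\gamma_i\ge c$.

The laws $\nu^i_{r,s}$ form an exponential family in $s$. Data processing and convexity give

$$I_i(r,s,p)\le\max_{\pm}\mathrm{KL}(\nu^i_{r,s\pm1}\|\nu^i_{r,s\mp1})\le2\sup_{|s'-s|\le1}\operatorname{Var}\nu^i_{r,s'}.$$

By Lemma 5(c), there is a universal integer $R$ such that

$$I_i(r,s,p)\le\gamma_i/4\qquad\text{whenever }\max\{r,|s|\}\ge R.\tag{10}$$

This $R$ defines late pulls. By (10) and continuity, the supremum $\gamma_i$ is attained at some $(r_i,s_i,p_i)$ with $r_i,|s_i|<R$. We also record that, since $\mu\in[0,1/2]$,

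$$e^{-1}\le d\nu^i_{r,s+1}/d\nu^i_{r,s-1}\le e.\tag{11}$$

**3. The instances.** Put $D=\lceil e^{3n}\rceil$. For each $i$, choose a random set $S\subseteq[D]$ whose membership indicators are pairwise independent with mean $p_i$. By Carathéodory's theorem we may assume it takes at most $D^2+1$ values. Side $i$ has $T_0$ *question arms* for each of these values, and one *guess arm* for each element of $[D]$.

Under $\mathbb P_h$, draw independent uniform secrets $\theta_1,\theta_2\in[D]$. Then draw the ordinary means independently:

- A question arm on side $i$ with set $S$ has mean drawn from $\nu^h_{r_i,s_i+\xi}$. Here $\xi=1$ if $\theta_i\in S$, and $\xi=-1$ otherwise.
- A guess arm has mean drawn from $\nu^h_{0,0}$.

The prize is guess arm $\theta_h$ on side $h$, and its mean is replaced by $1$. All noise is standard Gaussian. Define $\mathcal F_1\subset\mathcal F_2$ from the supports, as before. The ordinary means under the two priors are multiples of $\Delta$ of opposite parity, and the prizes lie on different sides. So Assumption 2 holds.

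**4. The base algorithms.** Let $q_{\pm1}$ be the density of $y$ when $\mu\sim\nu^i_{r_i,s_i\pm1}$, and let $q=p_iq_1+(1-p_i)q_{-1}$. In each round, $\mathcal A_i$ draws a new set $S$ and pulls an unused question arm for it on side $i$.

It adds $\log(q_{\xi(\theta)}(y)/q(y))$ to the score of each $\theta\in[D]$, where $\xi(\theta)=\pm1$ indicates whether $\theta\in S$. When some score reaches $\log(DT_0)$, it commits to the corresponding guess arm. This is the threshold decoder of [15].

For $\theta\ne\theta_i$, pairwise independence makes the exponential of the score a martingale of mean one. By Ville's inequality and a union bound, a wrong commitment has probability at most $1/T_0$.

The score of $\theta_i$ has i.i.d. increments with mean $I_i(r_i,s_i,p_i)$, and they are at most $1$ by (11). Each question has expected regret $G_i(r_i,s_i,p_i)$. Wald's identity gives

$$\rho_i\le\frac{\log(DT_0)+1}{\gamma_i}+1.$$

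Combining this with (6), (7), (8) and $\log D\le4n$, we get

$$\bar{\mathcal R}_i\le\frac{\log D}{\gamma_i}+C\kappa+\Gamma_i\le Cn+\Gamma_i.\tag{12}$$

**5. Proof of (W1).** Work under $\mathbb P_i$, and let $\zeta$ be the first round in which $\mathcal A$ pulls the prize. Form a transcript that starts with the internal randomness of $\mathcal A$. In each round $t\le\min\{\zeta,T_0\}$ it records the arm, then the bit $\mathbf 1\{t=\zeta\}$, and then the reward if that bit is zero.

The transcript determines $\theta_i$ when $\zeta\le T_0$. So its mutual information with $\theta_i$ is at least $\mathbb P_i(\zeta\le T_0)\log D$. We bound this information from above by the chain rule.

- The bits contribute at most their joint entropy, which is at most $\log(T_0+1)$.
- A reward from a non-prize guess arm, or from the other side, is conditionally independent of $\theta_i$. It contributes nothing, and its pull has regret at least $1/2$.
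- Consider a question arm on side $i$ that has $r$ earlier rewards with sum $s$. Let $p$ be the current posterior probability that $\theta_i\in S$. Given the past and $\theta_i$, its mean has law $\nu^i_{r_i+r,s_i+s+\xi}$. The pull contributes $I_i(r_i+r,s_i+s,p)$, and its conditional expected regret is $G_i$ at the same point. The contribution is thus at most $\gamma_iG_i$. If the pull is late, (10) bounds it by $\gamma_i/4\le\gamma_i(G_i-1/4)$.

Summing these contributions gives

$$\mathbb P_i(\zeta\le T_0)\log D\le\log(T_0+1)+\gamma_i\big(\bar{\mathcal R}_i-\tfrac14\mathbb E_{\mathbb P_i}W_i\big).$$

Since $\mathbb P_i(\zeta>T_0)\le2\bar{\mathcal R}_i/T_0$, it follows that

$$\tfrac14\mathbb E_{\mathbb P_i}W_i\le\bar{\mathcal R}_i-\frac{\log D}{\gamma_i}+\frac1{\gamma_i}\Big(\log(T_0+1)+\frac{2\bar{\mathcal R}_i\log D}{T_0}\Big).$$

By (12), (6) and (8), the right side is at most $C(\Gamma_i+\kappa)$.

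**6. Proof of (W2).** By (11), each observation under $\mathbb Q_i$ changes the likelihood ratio between two values of $\theta_i$ by a factor of at most $e$. During the first $n$ rounds, every value therefore has posterior probability at most $e^n/D$. The prize is pulled in these rounds with probability at most $ne^n/D\le1/n$. The coupling gives $\mathbb E_{\mathbb Q_i}U_i\le\mathbb E_{\mathbb P_i}W_i+1$.

**7. Proof of (W3).** Reveal both secrets, whose law is the same under the two priors. When an arm is first pulled, reveal its first $R$ rewards. By Lemma 5(d) and (8), these blocks contribute at most $nk^{-k/5}\le1$ to the divergence.

At a late pull, the two posteriors of the arm's mean are $\nu^1_{r,s}$ and $\nu^2_{r,s}$, with the same $(r,s)$. By Lemma 5(a) and convexity, the pull contributes at most $\Delta^2/2$. The chain rule gives (W3).

**8. Reducing the entropy.** Let $A\le2D+2(D^2+1)T_0$ be the number of arms. Every instance has optimal value $1$. So the average regret of any algorithm at horizon $T_0$ depends on the prior only through the joint laws of the means of $T_0$-tuples of arms. These laws are described by at most $(A(2k+2))^{T_0}$ linear functionals of the prior.

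By Carathéodory's theorem, each prior can be replaced by one that has the same joint laws and is supported on at most $(A(2k+2))^{T_0}+1$ of the original functions. Restrict the classes to these supports. The quantities $\bar{\mathcal R}_i$ and $\rho_i$ are unchanged, so (7) holds with the costs $\Gamma_i$ of the smaller classes. Moreover, since $L\ge\kappa^4$,

$$L_2\le CT_0n\le C\kappa^2\lambda_0^{3/2}\le L.$$

Lemma 3 gives $\max_i\Gamma_i\ge c\kappa\log\lambda_0$, which proves the theorem. ∎

## B Proofs for MDPs

### B.1 Regret Bound of `PTW` (Proof of Theorem 4(i))

The observation $V(s_2)$ lies in $[0,1]$ and has conditional mean $f^*(a_1)=(P^*V)(s_1,a_1)$. Assumption 3 gives Assumption 2 for the induced classes, with the same $m^*$. A cover of $\mathcal P_m$ induces a cover of $\mathcal F_m$ of the same radius. Thus Lemma 1 applies, with $\Delta^{-2}/4\le\kappa\le\Delta^{-2}$.

An episode has regret in $[0,H]$. The argument of Section A.3 therefore applies, with each initial or wrongly assigned episode charged $H$. ∎

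### B.2 Lower Bound (Proof of Theorem 4(ii))

Use the arms, groups and priors of Section A.5, with $\beta=8\Delta$, $\kappa=\beta^{-2}$ and $\lambda_0=\lambda^{1/3}$. The arms are the actions. The states are $s_1$ and the triples $(z,u,l)\in\{0,1\}\times\{\pm1\}\times[J]$. The reward is $0$ at $s_1$ and $(6z+1+u)/8$ elsewhere.

Under $\mathbb P_2$, each label $l$ also receives an independent fair sign $\xi'_l$. Under $\mathbb P_1$, set all $\xi$ and $\xi'$ to zero. Every transition draws an independent uniform label, and the other coordinates move as follows.

- From $s_1$, the flag $z$ indicates whether the action is the prize. The sign $u$ has mean $\beta\xi$, where $\xi$ belongs to the action's group.
- From $(z,u,l)$, under any action, $z$ is kept and the next sign has mean $\beta\xi'_l$.

Define $\mathcal P_1\subset\mathcal P_2$ from the supports. Then $|\mathcal P_2|\le4n\,8^J$, so $L_2\le L$.

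*Separation.* For $2\le h\le H$, every optimal value function has the form $\frac34(H-h+1)z+u/8+\psi(l)$. At any state-action pair, its expectations under kernels from the two supports differ by $\pm\Delta$, possibly plus $\pm\frac34(H-h+1)$. The difference is always at least $\Delta$ in absolute value.

*Reduction to bandits.* The regret of an episode depends only on its first action. It is zero for the prize. Otherwise it lies between $\frac34(H-1)-2\Delta\ge H/4$ and $H$.

After dividing regrets by $H$, an episode is a pull as in Section A.5, accompanied by labels and later signs. These extra observations are independent of the actions, the prize and the group signs. The proofs of (W1) and (W2) carry over, with $\mathcal A'$ generating the extra observations itself.

For (W3), reveal the extra observations of the first $n$ episodes in advance. Let $n_l$ count the transitions out of label $l$. The labels are independent and uniform, so $\mathbb E\sum_ln_l(n_l-1)\le(nH)^2/J$. By Lemma 4, applied conditionally on the labels, the extra divergence is at most

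$$\frac{4(nH)^2}{J\kappa^2}\le\frac{4\lambda_0H^2}{J}\le C,$$

because $\lambda_0\le L^{1/3}$ and $H^2\le L^{2/3}$. Lemma 3 now gives a cost of at least $cH\kappa\log\lambda_0\ge cH\Delta^{-2}\log\lambda$. ∎
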